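# When Does Contrastive Flatness Transfer? A Threshold in Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware contrastive learning flattens the InfoNCE loss in order to help a classifier that is trained later. We study when flatness of InfoNCE forces flatness of every frozen linear classifier on the same features. Consider a neuron whose $D$ weights are applied to $P$ generic tokens, inside an otherwise arbitrary encoder with non-degenerate $k$-dimensional features. Let $c=\max(D-P,0)$.

If $2P\le D$ or $k<\binom{2c+1}{c}$, the mean squared InfoNCE gradient in these weights bounds that of every norm-bounded downstream classifier, up to a constant. If $2P>D$ and $k\ge\binom{2c+1}{c}$ (twice this number for even $c$), the InfoNCE gradient can vanish on almost every tuple while the downstream gradient is arbitrarily large. The threshold is therefore exact for odd $c$.

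When the token span has bounded density and $c$ is at least logarithmic in $k$, the density bound and the inverse feature conditioning, the constant is polynomial at a fixed temperature. In this range we also prove a version for Gaussian perturbations of any size to a whole layer, without smoothness assumptions.

## 1. Introduction

Self-supervised learning (SSL) trains a feature extractor without labels and then reuses it for tasks that were unknown during training. Contrastive methods such as SimCLR [2, 3] do this with the InfoNCE loss, which asks the features to pick out a positive example among negatives.

Tran et al. [1] proposed to minimize a sharpness-aware InfoNCE loss. They bound the downstream loss by this objective, a complexity term, and a shift between ideal and practical positive pairs. They also observe experimentally that the resulting classifiers are more robust. Their bounds concern the *value* of the downstream loss. They leave open whether a classifier inherits any of the *flatness* for which the extractor was trained.

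There is a concrete obstacle. InfoNCE sees only inner products, so it cannot detect a weight perturbation that rotates all features together. A frozen classifier can. The question is whether a network can turn the perturbations of a neuron into such common rotations. Each input reveals only part of a perturbation, namely its action on that input's tokens, and different inputs must nevertheless agree on the rotation. The answer thus depends on how much the weights are shared.

Our contributions are as follows. The first three assume that the features have a non-singular second moment.

- We show that InfoNCE flatness controls the motion of the features up to a common rotation, for any amount of weight sharing (Theorem 1).
- For generic tokens, we determine when this rotation is controlled too (Theorem 2). Hiding it is impossible if $2P\le D$. Otherwise it takes $\binom{2c+1}{c}$ feature dimensions, exactly for odd $c$ and within a factor of two for even $c$.
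- For token spans of bounded density, we prove polynomial constants up to feature dimensions exponential in $c$, for both infinitesimal and finite perturbations (Theorems 3 and 4).
- Under further assumptions on the first layer and the classes, we deduce bounds on input gradients and on the shift term of [1]. We also give a modified sharpness that transfers regardless of weight sharing.

The statements are worst-case over the rest of the network, and the constants depend exponentially on the inverse temperature. We report no experiments.

## 2. Related Works

### 2.1. Self-Supervised Learning

Downstream guarantees for contrastive learning have been derived from latent classes [4], augmentation graphs [5], restricted function classes [6, 7], and calibration inequalities [8]. These results compare values of losses. We compare their sensitivities to the weights.

It is well known that inner products determine features only up to an orthogonal map. This fact underlies identifiability results [9], equivariant contrastive objectives [10], and the asymptotics of two-stage training [11]. Theorem 1 is an elementary quantitative form of it. Our main results concern when the remaining orthogonal map can depend on the weights. We know of no earlier result on that question.

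### 2.2. Flat Minima

Sharpness-aware minimization (SAM) [12] penalizes the increase of a mini-batch loss under a weight perturbation. Flatness alone need not imply generalization [13, 14]. Liu et al. [15] relate flatness of a language-modeling loss to downstream accuracy, with a proof for a synthetic language. Fradkin et al. [16] study downstream sharpness after contrastive pre-training empirically. The passage from weight sensitivity to input sensitivity, used in Corollary 5, is due to Ma and Ying [17] and Petzka et al. [18].

Our proofs borrow several tools. The lower bound on $k$ iterates an observation of Flanders [19] on matrix spaces, and resembles Lovász's subspace inequality [20]. The extremal matrices are the Koszul maps familiar from tensor rank [21]. The quantitative bounds use a step of operator scaling [22], the matrix Laplace transform [23], and the Maurey–Pisier interpolation [24].

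## 3. Problem Formulation and Notions

**Losses.** An anchor $x$ has an atomless law $p$. Its positive $x^+$ may depend on $x$ in any way, provided that the law of $x^+$ is absolutely continuous with respect to $p$. The negatives $x_1^-,\dots,x_K^-$ are independent draws from $p$, and $x'$ denotes another independent draw. An encoder $f$ takes values in the unit sphere of $\mathbb R^k$. Its InfoNCE loss at temperature $\tau$ is $\mathcal L(f)=\mathbb E\,\ell$, where

$$
\ell=\log\Big(1+\sum_{j=1}^K e^{d_j/\tau}\Big),\qquad d_j=f(x)\cdot f(x_j^-)-f(x)\cdot f(x^+).
$$

We write

$$
\Sigma=\mathbb E\,f(x)f(x)^\top,\qquad \kappa=\frac{Ke^{-4/\tau}}{\tau^2(K+1)^2}.
$$

A downstream task consists of arbitrary labels $y$ and a frozen matrix $V$. Its loss $\ell^{\rm sup}$ is the cross-entropy of the logits $Vf(x)/\tau$. As in the theory of [1], the classifier reads the same features as InfoNCE. Matrix norms are Frobenius norms unless marked otherwise.

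**Neurons and tokens.** A neuron has weights $w\in\mathbb R^D$ and is applied to the $P$ columns of a matrix $X(x)\in\mathbb R^{D\times P}$, which does not depend on $w$. We call these columns tokens. The encoder has the form

$$
f_w(x)=F\big(x,\,X(x)^\top w\big).
$$

The map $F$ stands for the rest of the network. It is measurable and, except in Section 4.2, differentiable in its second argument at the points considered. A fully connected neuron has $P=1$. In a convolution or a transformer, $P$ is the number of positions.

Let $U_x=\ker X(x)^\top$ be the space of perturbations that $x$ cannot see, and let $\Pi_x$ project onto it. The Jacobian $J(x)=\partial f_w(x)/\partial w\in\mathbb R^{k\times D}$ satisfies

$$
f(x)^\top J(x)=0,\qquad J(x)\Pi_x=0. \tag{1}
$$

Put $c=\max(D-P,0)$. The tokens are **generic** if $U_x$ has dimension $c$ and its law has a density with respect to the uniform law on $c$-dimensional subspaces. This holds whenever $X(x)$ has a Lebesgue density. They are **$\Lambda$-generic** if the density of $U_x$ is at most $\Lambda$. Standard Gaussian tokens are $1$-generic.

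**Sharpness.** We define

$$
\mathcal S^{\rm un}=\mathbb E\|\nabla_w\ell\|^2,\qquad \mathcal S^{\rm sup}=\mathbb E\|\nabla_w\ell^{\rm sup}\|^2,\qquad \mathcal J=\mathbb E\|J(x)\|^2,
$$

and assume $\mathcal J<\infty$. To first order, the ascent step of SAM increases a batch loss by $\rho$ times its gradient norm. For $b$ independent tuples the mean square of that norm is at least $\mathcal S^{\rm un}/b$. All three quantities add over neurons, so bounds for single neurons give bounds for layers and networks.

By the chain rule, every task satisfies

$$
\mathcal S^{\rm sup}\le 2\tau^{-2}\|V\|_{\rm op}^2\,\mathcal J .
$$

Conversely, for any binary labels, one of the $k$ classifiers with rows $\pm e_i$ has $\mathcal S^{\rm sup}\ge 4\mathcal J/(k\tau^2(1+e^{2/\tau})^2)$. Flatness of all downstream tasks is therefore equivalent to smallness of $\mathcal J$.

Fix the data, the tokens, $K$ and $\tau$. We say that **flatness transfers in dimension $k$** if for every $\lambda>0$ there is a finite $C_0$ such that

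$$
\mathcal J\le C_0\,\mathcal S^{\rm un}\quad\text{for all $F$ and $w$ with }\Sigma\succeq\lambda I .
$$

The encoder need not minimize anything. Rescaling $w$, as in [13], changes both sides by the same factor.

## 4. Transfer of Flatness in Self-Supervised Learning

We first treat infinitesimal perturbations, where the threshold can be located. We then turn to perturbations of finite size, and finally draw consequences for training. All proofs are in the appendix.

### 4.1. Theory Development for Infinitesimal Perturbations

Let $\Omega=(\Omega_1,\dots,\Omega_D)$ be a tuple of $k\times k$ matrices. Write $\Omega(u)=\sum_a u_a\Omega_a$ and $\|\Omega\|^2=\sum_a\|\Omega_a\|^2$. Let $\Omega[v]$ be the $k\times D$ matrix with columns $\Omega_av$, so that $\Omega[v]u=\Omega(u)v$. We call $\Omega$ skew if every $\Omega_a$ is skew-symmetric. A common rotation of the features is a Jacobian $\Omega[f(x)]$ with $\Omega$ skew.

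Let $\gamma=\gamma(k,\lambda)$ be the largest number in $[0,1]$ such that

$$
\mathbb E\big\|\Omega[h(x)]\,\Pi_x\big\|^2\ge\gamma\,\|\Omega\|^2 \tag{2}
$$

for all skew $\Omega$ and all measurable $h$ with $\mathbb E\,hh^\top=I_k$ and $\|h\|^2\le1/\lambda$. It measures how far a common rotation must be from satisfying (1).

**Theorem 1.** *If $\Sigma\succeq\lambda I$ with $\lambda>0$, there is a skew $\Omega$ such that*

$$
\mathbb E\|J(x)-\Omega[f(x)]\|^2\le\frac{3k}{2\kappa\lambda}\,\mathcal S^{\rm un}.
$$

*Moreover, $\gamma\,\mathcal J\le \dfrac{6k}{\kappa\lambda}\,\mathcal S^{\rm un}$.*

A classifier that may be counter-rotated after the perturbation thus always inherits flatness. For a frozen classifier we need $\gamma>0$. The next theorem is our main result.

**Theorem 2 (threshold).** *Suppose that the tokens are generic, and let $N_c=\binom{2c+1}{c}$.*

*(i) If $2P\le D$ or $k<N_c$, flatness transfers in dimension $k$.*

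*(ii) Suppose that $2P>D$, and that $k\ge N_c$ for odd $c$ or $k\ge2N_c$ for even $c$. Then there are networks, all computing one encoder $f$ with $\Sigma\succ0$, for which $\mathcal S^{\rm un}=0$ and $\mathcal J$ is arbitrarily large.*

For $2P>D$, the first dimension at which transfer fails is as follows.

| $c$ | 0 | 1 | 2 | 3 | 4 | 5 | 7 |
|---|---|---|---|---|---|---|---|
| $k$ | 2 | 3 | 10–20 | 35 | 126–252 | 462 | 6435 |

With $128$-dimensional features, five generic unseen directions per input already force transfer.

A convolution whose patches span $\mathbb R^D$ has $c=0$, and then the failure is total. The map $F$ can recover $w$ and output $O(w)f(x)$ for any orthogonal matrices $O(w)$, which makes InfoNCE constant in $w$.

The constant in Theorem 2(i) comes from compactness. The next result makes it explicit in two cases.

**Theorem 3.** *Let $\Sigma\succeq\lambda I$ with $\lambda>0$.*

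*(i) Suppose that the tokens are $\Lambda$-generic and*

$$
c\ge36\log(8k\Lambda/\lambda). \tag{3}
$$

*Then $\gamma\ge c/(144kD)$, and hence*

$$
\mathcal J\le\frac{864\,k^2D}{\kappa\lambda c}\,\mathcal S^{\rm un}.
$$

*(ii) Let the tokens be arbitrary and let $0\le\alpha<1$. Suppose that for almost every $x$, the event $\|(I-\Pi_x)(I-\Pi_{x'})\|_{\rm op}>\alpha$ has probability at most $\lambda/2$ over $x'$. Then*

$$
\mathcal J\le \frac{3k}{\kappa\lambda(1-\alpha)}\,\mathcal S^{\rm un}.
$$

For bounded $\Lambda$ and $\lambda$ of order $1/k$, condition (3) allows $k$ to be exponential in $c$. When $2P>D$, Theorem 2(ii) shows that this range is optimal up to the constant in the exponent, since $2N_c\le2\cdot4^c$.

Part (ii) is the easy case, and it covers fully connected neurons whose inputs are rarely near-parallel. It cannot apply to generic tokens with $2P>D$, because any two token spans then intersect.

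### 4.2. Theory Development for Finite Perturbations

The objective in [1] uses a finite radius, and its analysis uses Gaussian weight noise. At that scale a network may oscillate or jump, so derivatives are not enough.

Let $W$ be a layer with $D$ columns and any number of rows. For an arbitrary $\sigma>0$ and a standard Gaussian matrix $\xi$, put

$$
f_\xi(x)=F\big(x,(W+\sigma\xi)X(x)\big),
$$

where $F$ is only assumed measurable. Let $\ell_\xi$ be the loss of $f_\xi$ on a tuple. We call a $k$-dimensional encoder **optimal** if no encoder of dimension $2k$ has a smaller InfoNCE loss.

**Theorem 4.** *Let $f$ be a $k$-dimensional encoder with loss $\ell$ and $\Sigma\succeq\lambda I$. Suppose that the tokens are $\Lambda$-generic and that (3) holds. Put*

$$
\mathcal E=e^{4/\tau}\,\mathbb E(\ell_\xi-\ell)^2 .
$$

*If $f$ is optimal, one may instead take $\mathcal E=2\big(\mathbb E_\xi\mathcal L(f_\xi)-\mathcal L(f)\big)$. Then, for independent $\xi,\xi'$ and an absolute constant $C$,*

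$$
\mathbb E\|f_\xi(x)-f_{\xi'}(x)\|^2\le C\,\frac{k^7D^6}{\kappa\lambda^8c^3}\,\mathcal E .
$$

The constant does not depend on $\sigma$, on the number of neurons, or on $F$. We have not optimized the exponents. Since $\ell^{\rm sup}$ is Lipschitz in the features, the theorem bounds the change in loss of every norm-bounded classifier between two draws of the weights.

The second choice of $\mathcal E$ is controlled by the population sharpness-aware loss. Suppose that $W$ has $T$ entries and $\sigma=\rho/(\sqrt T+u)$ with $u>0$. Gaussian concentration and the bound $0\le\ell\le 2/\tau+\log(K+1)$ give

$$
\mathbb E_\xi\mathcal L(f_\xi)\le\sup_{\|\sigma\xi\|\le\rho}\mathcal L(f_\xi)+\big(2/\tau+\log(K+1)\big)e^{-u^2/2}.
$$

In the range of Theorem 2(ii), no inequality of the form in Theorem 4 holds uniformly in $\sigma$, even at optimal encoders (Appendix A.3).

### 4.3. Exploiting Theories for Robustness and Training

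When flatness transfers in the first layer, it also controls input gradients and the shift. We use the shift term in the form derived in the appendix of [1]:

$$
\mathcal L_{\rm shift}=\tau^{-1}\,\mathbb E\big\|\mu_y-\mathbb E[f(x^+)\mid x]\big\|,
$$

where $\mu_y$ is the mean feature of the class $y$ of $x$.

**Corollary 5.** *Let the input be the token matrix $X$ itself, with $P\le D$ and least singular value at least $s>0$. Let $f=F(WX)$ with $F$ continuously differentiable. Suppose that $\mathcal J\le C_0\mathcal S^{\rm un}$ for each row of $W$, as in Theorem 2 or 3. Then*

$$
\mathbb E\|\nabla_Xf\|^2\le\mathcal I:=C_0\,s^{-2}\|W\|_{\rm op}^2\;\mathbb E\|\nabla_W\ell\|^2 .
$$

*Suppose also that the label is a function of $x$, that $x^+$ has the same class-conditional laws as $x$, and that these laws satisfy the Poincaré inequality $\operatorname{Var}g\le C_{\rm P}\,\mathbb E\|\nabla g\|^2$. Then $\mathcal L_{\rm shift}\le\tau^{-1}\sqrt{C_{\rm P}\mathcal I}$.*

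The first bound controls the first-order effect of input attacks such as FGSM on every downstream classifier. It is not a certificate at a finite attack radius.

Where transfer fails, a change in the ascent step restores it. Let $\nabla^{\rm anc}_w\ell$ be the gradient taken through the anchor only, with the positive and negative features held fixed.

**Proposition 6.** *For arbitrary tokens and any $k$, if $\operatorname{Cov}f(x)\succeq\lambda I$, then $\mathbb E\|\nabla_w^{\rm anc}\ell\|^2\ge\kappa\lambda\,\mathcal J$.*

Weight perturbations have already been used in place of augmentations [25, 26]. Theorem 2 and Proposition 6 give a worst-case reason to perturb only one branch in heavily shared layers.

## 5. Conclusions

For generic tokens and non-degenerate features, contrastive flatness passes to every frozen classifier unless $2P>D$ and the feature dimension reaches about $\binom{2c+1}{c}$. Three questions remain open. The threshold for even $c$ is known only within a factor of two. Our explicit constants for $2P>D$ need a density bound that the tokens of natural images need not satisfy. Finally, the counterexamples show what a network can do, and we do not know whether training finds them.

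# Appendix

## A. Proofs

### A.1. From the loss to inner products

Write $d=d_1$. For a second $k$-dimensional encoder $\tilde f$, define $\tilde d$ and $\tilde\ell$ in the same way.

**Lemma 7.**

*(a) $\mathcal S^{\rm un}\ge\kappa\,\mathbb E\|\nabla_wd\|^2$.*

*(b) $\mathbb E(\tilde\ell-\ell)^2\ge e^{-4/\tau}\kappa\,\mathbb E(\tilde d-d)^2$.*

*(c) If $f$ is optimal, then $\mathcal L(\tilde f)-\mathcal L(f)\ge\frac\kappa2\,\mathbb E(\tilde d-d)^2$.*

*(d) Let $H(x,x')=\sum_{i=1}^{2k}a_i(x)b_i(x')$ be symmetric, with $a_i,b_i\in L^2(p)$ and $H(x,x)=0$. Then*

$$
\mathbb E\,H(x,x')^2\le3k\,\mathbb E\big(H(x,x_1^-)-H(x,x^+)\big)^2 .
$$

*Proof.* A sum of $K$ i.i.d. vectors has second moment at least $K$ times that of one term. We use this conditionally on $(x,x^+)$.

(a) Put $s_0=f(x)\cdot f(x^+)$, $s_j=f(x)\cdot f(x_j^-)$ and $Z=\sum_{j=0}^Ke^{s_j/\tau}$. Then

$$
\tau Z\,\nabla\ell=\sum_{j=1}^Ke^{s_j/\tau}\nabla d_j .
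$$

The claim follows from $Z\le(K+1)e^{1/\tau}$ and $s_j\ge-1$.

(b) We have $e^{\tilde\ell}-e^\ell=\sum_j(e^{\tilde d_j/\tau}-e^{d_j/\tau})$. The left side has absolute value at most $(K+1)e^{2/\tau}|\tilde\ell-\ell|$. The $j$-th term on the right has absolute value at least $\tau^{-1}e^{-2/\tau}|\tilde d_j-d_j|$.

(c) For $t\in[0,1]$, let $\phi(t)$ be the loss of the encoder $(\sqrt{1-t}\,f,\sqrt t\,\tilde f)$. Its inner products are affine in $t$, and optimality gives $\phi'(0)\ge0$. Its softmax weights $q_0,\dots,q_K$ are at least $e^{-2/\tau}/(K+1)$. The second derivative is a softmax variance, so

$$
\phi''(t)\ge\tau^{-2}\,\mathbb E\sum_{j\ge1}q_0q_j(\tilde d_j-d_j)^2\ge\kappa\,\mathbb E(\tilde d-d)^2 .
$$

(d) Write $H=m+h_1(x)+h_1(x')+H_0(x,x')$, where $h_1$ is centered and $H_0$ is centered in each variable. As an operator on $L^2(p)$, $H_0$ has rank at most $2k$ and trace $\sum_i\operatorname{Cov}(a_i,b_i)$. Hence $0=\mathbb EH(x,x)=m+\operatorname{tr}H_0$, which gives $m^2\le2k\|H_0\|_{L^2}^2$. Therefore

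$$
\mathbb EH^2\le(2k+1)\big(\|H_0\|_{L^2}^2+\|h_1\|_{L^2}^2\big)=(2k+1)\,\mathbb E_x\operatorname{Var}_{x'}H(x,x').
$$

Since $x_1^-$ is independent of $(x,x^+)$, the mean variance is at most $\mathbb E(H(x,x_1^-)-H(x,x^+))^2$. ∎

### A.2. Proof of Theorem 1

The gradient of $f(x)\cdot f(x')$ is

$$
\Gamma(x,x')=J(x)^\top f(x')+J(x')^\top f(x).
$$

By (1), each coordinate $\Gamma_a$ satisfies the hypotheses of Lemma 7(d). Together with Lemma 7(a), this gives

$$
\mathbb E\|\Gamma\|^2\le3k\,\mathcal S^{\rm un}/\kappa. \tag{4}
$$

Write the $a$-th column of $J$ as $T_af+r_a$, with $T_a$ a constant matrix and $\mathbb E\,r_af^\top=0$. Put $S_a=T_a+T_a^\top$ and $\Omega_a=(T_a-T_a^\top)/2$. Then

$$
\Gamma_a=f(x')^\top S_af(x)+r_a(x)\cdot f(x')+f(x)\cdot r_a(x').
$$

The three terms are orthogonal in $L^2$, so

$$
\mathbb E\,\Gamma_a^2=\|\Sigma^{1/2}S_a\Sigma^{1/2}\|^2+2\,\mathbb E\,r_a^\top\Sigma r_a .
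$$

The columns of $J-\Omega[f]$ are $S_af/2+r_a$. Hence

$$
R:=\mathbb E\|\Sigma^{1/2}(J-\Omega[f])\|^2\le\tfrac12\mathbb E\|\Gamma\|^2\le\frac{3k}{2\kappa}\mathcal S^{\rm un}.
$$

This proves the first claim.

Now put $h=\Sigma^{-1/2}f$ and $\Omega'_a=\Sigma^{1/2}\Omega_a\Sigma^{1/2}$. The tuple $\Omega'$ is skew, and $R=\mathbb E\|\Sigma^{1/2}J-\Omega'[h]\|^2$. Since $J\Pi_x=0$, inequality (2) gives $\gamma\|\Omega'\|^2\le R$. Thus

$$
\gamma\lambda\mathcal J\le\gamma\,\mathbb E\|\Sigma^{1/2}J\|^2\le2\gamma\|\Omega'\|^2+2\gamma R\le4R. \qquad ∎
$$

### A.3. Proof of Theorem 2

The proof has three steps: a rank inequality of Pascal type, a compactness argument, and a matching construction.

**First step: the rank inequality.** Let $\Omega$ be any tuple of $k\times k$ matrices. For lists $\mathbf u=(u_1,\dots,u_i)$ and $\mathbf v=(v_1,\dots,v_j)$ of vectors in $\mathbb R^D$, put

$$
N(\mathbf u)=\bigcap_s\ker\Omega(u_s),\qquad N'(\mathbf v)=\bigcap_s\ker\Omega(v_s)^\top .
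$$

An empty intersection is $\mathbb R^k$. Let $B(z)$ be the bilinear form $(b,a)\mapsto b^\top\Omega(z)a$ on $N'(\mathbf v)\times N(\mathbf u)$.

Stack the $\Omega(u_s)$ vertically into a matrix $A_1$, and the $\Omega(v_s)$ horizontally into a matrix $A_2$. Row and column elimination gives

$$
\operatorname{rank}B(z)=\operatorname{rank}\begin{pmatrix}\Omega(z)&A_2\\A_1&0\end{pmatrix}-\operatorname{rank}A_1-\operatorname{rank}A_2 .
$$

A matrix with polynomial entries has its maximal rank almost everywhere. So $\operatorname{rank}B(z)$ equals a constant $r_{ij}$ for almost all $(\mathbf u,\mathbf v,z)$.

**Lemma 8.** *For all $i,j\ge0$, we have $r_{ij}\ge r_{i+1,j}+r_{i,j+1}$. If $r_{cc}\ge1$, then $2c<D$ and $k\ge\binom{2c+1}{c}$.*

*Proof.* Choose $(\mathbf u,\mathbf v,y,z)$ outside a null set, so that all ranks below take their generic values and $B(y)$ has the largest rank in the linear family $B(\cdot)$. In suitable bases,

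$$
B(y)=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad B(z)=\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},\qquad r=r_{ij}.
$$

All minors of order $r+1$ of $B(y)+tB(z)$ vanish. For the minors that contain the leading $r\times r$ block, the coefficients of $t$ are the entries of $B_{22}$. Hence $B_{22}=0$, which is Flanders' observation. It follows that

$$
r_{ij}=\operatorname{rank}B(z)\ge\operatorname{rank}B_{12}+\operatorname{rank}B_{21}.
$$

The space $N(\mathbf u,y)$ lies in the right kernel of $B(y)$, so $r_{i+1,j}\le\operatorname{rank}B_{12}$. The space $N'(\mathbf v,y)$ lies in the left kernel, so $r_{i,j+1}\le\operatorname{rank}B_{21}$. This proves the recursion.

Suppose that $r_{cc}\ge1$. By the recursion, $r_{i0}$ is at least the number of monotone lattice paths from $(i,0)$ to $(c,c)$, which is $\binom{2c-i}{c}$. Appending a generic vector to a generic list of length $i$ lowers $\dim N(\mathbf u)$ by exactly $r_{i0}$. Hence

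$$
k\ge\sum_{i=0}^c\binom{2c-i}{c}=\binom{2c+1}{c}.
$$

Finally, $B(z)=0$ whenever $z$ lies in the span of $\mathbf u$ and $\mathbf v$. If $2c\ge D$, two generic lists of length $c$ span $\mathbb R^D$, and then $r_{cc}=0$. ∎

**Second step: part (i).** By Theorem 1, it suffices to show that $\gamma>0$. Suppose otherwise. Then there are skew $\Omega^{(n)}$ of norm one and admissible $h_n$ for which the left side of (2) tends to zero.

Along a subsequence, $\Omega^{(n)}\to\Omega$ with $\|\Omega\|=1$, and the bounded functions $h_nh_n^\top$ converge weakly in $L^2(p)$ to some $M$. The limit satisfies $M(x)\succeq0$ and $\mathbb EM=I$.

Define $Z(x)\succeq0$ by $v^\top Z(x)v=\|\Omega[v]\Pi_x\|^2$. The corresponding matrices for $\Omega^{(n)}$ converge to $Z$ uniformly in $x$. Hence $\mathbb E\operatorname{tr}(ZM)=0$. So, almost surely, $\Omega(u)M(x)=0$ for all $u\in U_x$. By skewness, also $\Omega(u)^\top M(x)=0$.

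If $2P\le D$, then $2c\ge D$. Under either hypothesis of (i), Lemma 8 therefore gives $r_{cc}=0$. A uniform subspace is the span of $c$ Gaussian vectors, so genericity of the tokens implies

$$
M(x')\,\Omega_a\,M(x)=0\quad\text{almost surely, for every }a.
$$

Taking expectations over the independent $x$ and $x'$ gives $\Omega_a=0$ for every $a$, a contradiction.

**Last step: part (ii).** Here $2c+1\le D$. Let $\pi:\mathbb R^D\to\mathbb R^{2c+1}$ be the coordinate projection. Let $E=\bigwedge^c\mathbb R^{2c+1}$, which has dimension $N_c$. Define $\Omega(z)$ on $E$ by

$$
\langle b,\Omega(z)a\rangle\;e_1\wedge\dots\wedge e_{2c+1}=\pi z\wedge a\wedge b .
$$

This tuple is nonzero. It is skew for odd $c$ and symmetric for even $c$.

Almost surely $\pi U_x$ has dimension $c$. Let $g(x)$ be a measurable unit vector spanning $\bigwedge^c(\pi U_x)$, with $g=1$ if $c=0$. Then $\Omega(u)g(x)=0$ for all $u\in U_x$. A nonzero linear form in the Plücker coordinates vanishes only on a null set of subspaces. So the values of $g$ span $E$ on every set of positive probability.

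We now partition the inputs into cells of positive probability and define $f$.

- For odd $c$, put $f=g$ on one cell.
- For even $c$, replace $E$ by $E\otimes\mathbb R^2$ and $\Omega$ by the skew tuple $\Omega\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Put $f=g\otimes e_1$ on one cell and $f=g\otimes e_2$ on another.
- If $k>\dim E$, extend $\Omega$ by zero. Give each extra basis vector a cell on which $f$ equals that vector.

Then $\Sigma\succ0$, $f^\top\Omega[f]=0$, and $\Omega[f(x)]\Pi_x=0$ almost surely. For $t>0$, let $F(x,s)$ be the normalization of

$$
f(x)+t\,\Omega[f(x)]\,(X(x)^\top)^{\dagger}s ,
$$

where $\dagger$ denotes the pseudoinverse. Since $(X^\top)^\dagger X^\top=I-\Pi_x$, the encoder $f_w$ is the normalization of $f+t\,\Omega(w)f$.

At $w=0$ the network computes $f$, and $J=t\,\Omega[f]$. By skewness all inner products have zero gradient, so $\mathcal S^{\rm un}=0$. On the other hand, $\mathcal J\ge t^2\lambda_{\min}(\Sigma)\|\Omega\|^2$, which is unbounded in $t$. ∎

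**The example at finite radius.** Draw positives with density proportional to $e^{f(x)\cdot f(x^+)/\tau}$ with respect to $p$. The softmax of $f$ is then the true posterior of the index of the positive [2]. So $f$ minimizes InfoNCE over all similarity functions, and in particular it is optimal.

The inner products of $f_w$ differ from those of $f$ by $O(\|w\|^2)$, uniformly in the inputs. For $w=\sigma\xi$, both choices of $\mathcal E$ are therefore $O(\sigma^4)$. In contrast, $\mathbb E\|f_\xi-f_{\xi'}\|^2\sim2\sigma^2\mathcal J$ as $\sigma\to0$.

### A.4. Proof of Theorem 3

For part (i), we rescale $\Omega$ on both sides, apply matrix concentration, and average over the data. Fix a skew $\Omega\ne0$ and an admissible $h$.

**First step: scaling.** By skewness,

$$
M:=\sum_a\Omega_a^\top\Omega_a=\sum_a\Omega_a\Omega_a^\top .
$$

After restricting to the range of $M$ and projecting $h$, we may assume that $M\succ0$, in dimension at most $k$. Put $\nu=\operatorname{tr}M^{1/2}$, so that $\nu^2\ge\|\Omega\|^2$. Define

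$$
H=\sum_a\Omega_aM^{-1/2}\Omega_a^\top+\frac\nu kI,\qquad A=\sum_a\Omega_a^\top H^{-1}\Omega_a,\qquad B=M^{1/2}+A .
$$

We have $\operatorname{tr}H\le2\nu$. By Cauchy–Schwarz, $\operatorname{tr}A=\operatorname{tr}(H^{-1}M)\ge\nu^2/\operatorname{tr}H$. Hence

$$
\operatorname{tr}A\ge\nu/2,\qquad\operatorname{tr}B\le3\operatorname{tr}A. \tag{5}
$$

Put $Y_a=H^{-1/2}\Omega_aB^{-1/2}$. Since $B\succeq A$, we have $\sum_aY_a^\top Y_a\preceq I$. Since $B\succeq M^{1/2}$, we have $\sum_aY_aY_a^\top\preceq I$.

**Second step: a lower tail.** Let $g_1,\dots,g_c$ be independent standard Gaussian vectors in $\mathbb R^D$. Put $Z_i=Y(g_i)^\top Y(g_i)$ and $\bar Z=\mathbb EZ_i=B^{-1/2}AB^{-1/2}$. Wick's formula gives

$$
\mathbb EZ_i^2=\bar Z^2+\sum_{a,b}Y_a^\top Y_bY_b^\top Y_a+\sum_{a,b}Y_a^\top Y_bY_a^\top Y_b .
$$

Each of the first two terms is at most $\bar Z$. The quadratic form of the third is $\sum_{a,b}\langle Y_b^\top Y_av,Y_a^\top Y_bv\rangle$, which is at most that of the second by Cauchy–Schwarz. Thus $\mathbb EZ_i^2\preceq3\bar Z$.

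Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain $\mathbb Ee^{-Z_i/3}\preceq I-\bar Z/6$. Hence $\log\mathbb Ee^{-Z_i/3}\preceq-\bar Z/6$.

For a fixed symmetric $Q$ and a random symmetric $Z$, one has $\mathbb E\operatorname{tr}e^{Q+Z}\le\operatorname{tr}e^{Q+\log\mathbb Ee^Z}$ [23, Corollary 3.3]. Applying this $c$ times gives

$$
\mathbb E\operatorname{tr}\exp\Big(\frac c6\bar Z-\frac13\sum_iZ_i\Big)\le k .
$$

By Markov's inequality, $\sum_iZ_i\succeq\frac c2\bar Z-\frac c{12}I$ except with probability $ke^{-c/36}$. Conjugate by $B^{1/2}$ and use $H^{-1}\preceq(k/\nu)I$. On this event, for all $v$,

$$
\sum_i\|\Omega(g_i)v\|^2\ge\frac{\nu c}{k}\,v^\top Sv,\qquad S=\frac A2-\frac B{12}.
$$

The matrix $(g_1,\dots,g_c)$ has operator norm at most $3\sqrt D$, except with probability $e^{-D/2}$. Let $\Pi$ project onto its range, which is a uniform subspace. Except with probability $2ke^{-c/36}$, we conclude that

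$$
\|\Omega[v]\Pi\|^2\ge\frac{\nu c}{9kD}\,v^\top Sv\quad\text{for all }v. \tag{6}
$$

**Last step: averaging.** Property (6) depends only on the subspace. By $\Lambda$-genericity and (3), it fails for $U_x$ with probability at most $\lambda/4$. Where it holds, we may take $v=h(x)$, however $h(x)$ depends on $U_x$.

By (5), $\mathbb E\,h^\top Sh=\operatorname{tr}S\ge\operatorname{tr}A/4$. Pointwise, $h^\top Sh\le\operatorname{tr}A/(2\lambda)$. Discarding the exceptional inputs therefore gives

$$
\mathbb E\|\Omega[h]\Pi_x\|^2\ge\frac{\nu c}{9kD}\cdot\frac{\operatorname{tr}A}8\ge\frac{c}{144kD}\|\Omega\|^2 .
$$

With Theorem 1, this proves (i).

**Part (ii).** Call $(x,x')$ good if $\|(I-\Pi_x)(I-\Pi_{x'})\|_{\rm op}\le\alpha$. This relation is symmetric. By (1), the two terms of $\Gamma$ lie in $U_x^\perp$ and $U_{x'}^\perp$. So good pairs satisfy

$$
\|\Gamma\|^2\ge(1-\alpha)\big(\|J(x)^\top f(x')\|^2+\|J(x')^\top f(x)\|^2\big).
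$$

For almost every $x$, we have $\mathbb E_{x'}[\mathbf 1_{\rm good}f(x')f(x')^\top]\succeq\lambda I/2$. Hence $\mathbb E\|\Gamma\|^2\ge(1-\alpha)\lambda\mathcal J$, and (4) finishes the proof. ∎

### A.5. Proof of Theorem 4

We approximate $f_\xi$ by $O(\xi)f$ with $O(\xi)$ orthogonal. We then show that $O$ is close to a polynomial, and apply Theorem 3 to a smoothed derivative of $O$.

**First step: extracting the rotation.** Apply Lemma 7(d) to the difference of the inner products of $f_\xi$ and $f$, and then Lemma 7(b) or (c). This gives

$$
\mathbb E\big(f_\xi(x)\cdot f_\xi(x')-f(x)\cdot f(x')\big)^2\le3k\mathcal E/\kappa .
$$

By [27, Lemma 5.4], matrices $A,B$ of equal size with $k$ columns satisfy

$$
\min_{O^\top O=I}\|A-BO\|^2\le\frac{\|AA^\top-BB^\top\|^2}{2(\sqrt2-1)\,\lambda_{\min}(B^\top B)} .
$$

Apply this in the finite-dimensional subspace of $L^2(p)$ spanned by the coordinates of $f_\xi$ and $f$. The minimizer is a polar factor and can be chosen measurably in $\xi$. We obtain orthogonal matrices $O(\xi)$ with

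$$
\varepsilon:=\mathbb E\|f_\xi(x)-O(\xi)f(x)\|^2\le\frac{6k\mathcal E}{\kappa\lambda}. \tag{7}
$$

Put $v=\mathbb E\|O-\mathbb EO\|^2$. The left side in Theorem 4 is at most $4\varepsilon+4v$, so it remains to bound $v$.

**Second step: high Hermite degrees are small.** Let $v_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $O$. Put $n=2D$. Let $O^>$ be the sum of the components of degree greater than $n$, and let $v_>=\sum_{j>n}v_j$. We claim that

$$
v_>\le2\varepsilon/\lambda. \tag{8}
$$

For a subspace $U$ with projector $\Pi$, let $\mathsf E_U$ be conditional expectation given $\xi(I-\Pi)$. It is an orthogonal projection in Gaussian $L^2$. On degree $j$ it acts as the $j$-th tensor power of $\xi\mapsto\xi(I-\Pi)$ [28, Chapter 4].

Let $\mathsf M$ be the average of $\mathsf E_U$ over uniform $U$. It is self-adjoint and preserves degrees. So, for any $r\ge1$, its norm on degree $j$ satisfies

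$$
\|\mathsf M\|_{(j)}^{\,r}=\|\mathsf M^r\|_{(j)}\le\mathbb E\|G\|_{\rm op}^j,\qquad G=(I-\Pi_1)\cdots(I-\Pi_r),
$$

where the $\Pi_i$ are independent uniform projectors of rank $c$.

For a fixed unit vector $z$, the variable $\|Gz\|^2$ is a product of $r$ independent $\mathrm{Beta}(P/2,c/2)$ variables. Each has $D$-th moment

$$
\prod_{i=0}^{D-1}\Big(1-\frac c{D+2i}\Big)\le e^{-c/3}.
$$

Take $r=\lceil18D/c\rceil\le19D/c$. Markov's inequality on a $\frac12$-net of size at most $5^D$ gives

$$
\Pr(\|G\|_{\rm op}>\tfrac12)\le5^D16^De^{-cr/3}\le e^{-D}.
$$

For $j>n$ we thus have $\mathbb E\|G\|_{\rm op}^j\le2e^{-D}$. By (3), it follows that $\|\mathsf M\|_{(j)}\le2e^{-c/19}\le\lambda/(2\Lambda)$.

The function $\xi\mapsto f_\xi(x)$ is fixed by $\mathsf E_{U_x}$, and $\mathsf E_{U_x}$ commutes with the projection onto high degrees. Therefore

$$
\begin{aligned}
\lambda v_>\le\mathbb E\|O^>f(x)\|^2
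&=\mathbb E\|(1-\mathsf E_{U_x})O^>f(x)\|^2+\mathbb E\|\mathsf E_{U_x}O^>f(x)\|^2\\
&\le\varepsilon+\Lambda\langle O^>,\mathsf MO^>\rangle\le\varepsilon+\tfrac\lambda2v_> .
\end{aligned}
$$

This proves (8).

**Third step: a nearly skew derivative.** Let $\zeta$ be an independent copy of $\xi$. Put $\xi_t=\xi\cos t+\zeta\sin t$ and $\mathsf T_tO(\xi)=\mathbb E_\zeta O(\xi_t)$. The operator $\mathsf T_t$ multiplies degree $j$ by $\cos^jt$. Fix $t>0$ with $nt^2\le1/2$, and define

$$
\delta=O(\xi_t)-O(\xi),\qquad q=\mathbb E\|\delta\|^4,\qquad R_{ia}(\xi)=\mathbb E_\zeta[\zeta_{ia}O(\xi_t)] .
$$

For each row $i$ of the layer, $R_i=(R_{ia})_{a\le D}$ is a tuple of matrices. Gaussian integration by parts gives $R_{ia}=\tan t\;\partial_{ia}\mathsf T_tO$. Hence

$$
\mathcal R:=\sum_i\mathbb E\|R_i\|^2=\sin^2t\sum_{j\ge1}j\cos^{2j-2}(t)\,v_j\ge\frac{t^2}4(v-v_>). \tag{9}
$$

We need two more facts, both from Bessel's inequality in $\zeta$.

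First, let $u$ range over an orthonormal basis of $U_x$. The variables $\zeta_i\cdot u$ are orthonormal. Given $\xi$ and $x$, they are independent of $f_{\xi_t}(x)$. We may therefore subtract $f_{\xi_t}(x)$ from $O(\xi_t)f(x)$ inside $R_i(u)f(x)$, and obtain

$$
\sum_i\mathbb E\|R_i[f(x)]\Pi_x\|^2\le\varepsilon .
$$

Second, orthogonality gives $O(\xi)^\top\delta+\delta^\top O(\xi)=-\delta^\top\delta$. Since $R_{ia}=\mathbb E_\zeta[\zeta_{ia}\delta]$, the symmetric part of $O^\top R_{ia}$ equals $-\frac12\mathbb E_\zeta[\zeta_{ia}\delta^\top\delta]$. These symmetric parts have total mean squared norm at most $q/4$.

Let $\Omega^{(i)}(\xi)$ be the skew part of $O^\top R_i$. For any skew $\Omega$, apply (2) to $\Sigma^{1/2}\Omega\Sigma^{1/2}$ and $h=\Sigma^{-1/2}f$. Theorem 3(i) and $\lambda I\preceq\Sigma\preceq I$ give

$$
\mathbb E_x\|\Omega[f(x)]\Pi_x\|^2\ge\eta\|\Omega\|^2,\qquad\eta=\frac{\lambda^2c}{144kD}.
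$$

Use this for each $\Omega^{(i)}(\xi)$, sum over $i$, and average over $\xi$. The two facts give $\eta(\mathcal R-q/4)\le2\varepsilon+q/2$. Hence

$$
\mathcal R\le(2\varepsilon+q)/\eta. \tag{10}
$$

**Last step: the fourth moment.** For $0<s\le1$, split $O=A+B$ with $A=\mathsf T_sO$. The formula for $\nabla\mathsf T_sO$ and Bessel's inequality give $\|\nabla A\|^2\le k/s^2$ pointwise. Applied to $O-\mathbb EO$, they give $\mathbb E\|\nabla A\|^2\le v/s^2$.

Along the path $\theta\mapsto\xi_\theta$, position and velocity are independent standard Gaussians. Integrating over $[0,t]$ yields

$$
\mathbb E\|A(\xi_t)-A(\xi)\|^4\le3t^4\,\mathbb E\|\nabla A\|^4\le3kt^4v/s^4 .
$$

For $B$ we have $\|B(\xi_t)-B(\xi)\|^2\le16k$ pointwise, and

$$
\mathbb E\|B(\xi_t)-B(\xi)\|^2=2\sum_j(1-\cos^jt)(1-\cos^js)^2v_j\le\tfrac14n^3t^2s^4v+2v_> .
$$

Use $(a+b)^4\le8(a^4+b^4)$ and choose $s^4=t/n^{3/2}$. Then

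$$
q\le56\,kn^{3/2}t^3v+256\,kv_> .
$$

Now take $t=\eta/(448kn^{3/2})$, which satisfies $nt^2\le1/2$. Inserting the bound on $q$ into (9) and (10) gives

$$
\frac{t^2}8v\le\frac{t^2}4v_>+\frac{2\varepsilon+256kv_>}{\eta}.
$$

By (8), there are absolute constants $C',C''$ with

$$
v\le C'\frac{k\varepsilon}{\lambda\eta t^2}\le C''\frac{k^6D^6}{\lambda^7c^3}\,\varepsilon .
$$

Together with (7), this proves the theorem. ∎

### A.6. Proofs of Corollary 5 and Proposition 6

*Corollary 5.* Since $X^\dagger X=I$, an input perturbation $H$ changes $WX$ exactly as the weight perturbation $WHX^\dagger$ does. The map $H\mapsto WHX^\dagger$ has operator norm at most $\|W\|_{\rm op}/s$. So

$$
\|\nabla_Xf\|\le s^{-1}\|W\|_{\rm op}\|\nabla_Wf\|.
$$

Summing the transfer inequality over the rows of $W$ gives the first claim. Jensen's inequality and the Poincaré inequality in each class then give

$$
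(\tau\mathcal L_{\rm shift})^2\le\mathbb E\|f(x^+)-\mu_y\|^2=\mathbb E\|f(x)-\mu_y\|^2\le C_{\rm P}\,\mathcal I. \qquad ∎
$$

*Proposition 6.* The proof of Lemma 7(a) applies to the anchor gradient and gives

$$
\mathbb E\|\nabla^{\rm anc}_w\ell\|^2\ge\kappa\,\mathbb E\big\|J(x)^\top\big(f(x_1^-)-f(x^+)\big)\big\|^2 .
$$

Conditionally on $(x,x^+)$, the second moment on the right is at least the variance $\operatorname{tr}(J^\top\operatorname{Cov}(f)J)$. This is at least $\lambda\|J(x)\|^2$. ∎
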